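\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{float}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Reservoir Sampling Suffices for SVD Coresets on Infinite Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Braverman, Feldman, Lang, Rus and Statman showed that an $\epsilon$-coreset for SVD, made of weighted input rows, can be maintained on a stream in $\R^d$ with storage that does not grow with the stream.
Their proof analyzes samplers that may hold no row or several rows.
We give a shorter proof in which every sampler holds exactly one.
The sampling probability of an old row can only fall, and the mass that the old rows lose is exactly the mass that the new rows need.
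A classical reservoir rule therefore maintains the offline distribution without error.
We also prove the offline guarantee directly, so no matrix concentration theorem is assumed.
For failure probability $\delta$, the algorithm stores $O(d\epsilon^{-2}\log(2d/\delta))$ rows and spends $O(d)$ row operations on each update.
Both bounds hold on every run.
\end{abstract}

\section{Introduction}

A coreset stands in for a large dataset: every candidate solution has nearly the same cost on both.
For Singular Value Decomposition (SVD), the data are the rows of a matrix, the candidates are hyperplanes, and the cost is the sum of squared distances.
Coresets made of weighted input rows are especially useful, because sparse data then have a sparse coreset.

Suppose that the rows $a_1,a_2,\ldots\in\R^d$ arrive one at a time, possibly without end.
The main theorem of Braverman, Feldman, Lang, Rus and Statman~\cite{BFLRS20} says that such a coreset can be maintained with $O(d^2)$ row operations per update in the worst case.
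Their Theorem~1 gives the space as $O(d\epsilon^{-2}\log d)$ rows.
The detailed version, their Theorem~4, gives $O(d\epsilon^{-2}(\log^2 d+\log\frac1\delta))$ rows for failure probability $\delta$.
Using a simpler algorithm, we prove a statement that contains both guarantees.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$.
There is a streaming algorithm that maintains a weighted subset of its input, never stores more than $O(d\epsilon^{-2}\log(2d/\delta))$ rows, and has worst-case update time $O(d)$.\footnote{As in~\cite{BFLRS20}, the unit of space is one row ($d$ real numbers) and the unit of time is one row operation ($d$ scalar operations). All implied constants are absolute.}
For every fixed stream in $\R^d$ and every $n$, with probability at least $1-\delta$ the subset held after $n$ rows is an $\epsilon$-coreset for those rows.
\end{theorem}

As in~\cite{BFLRS20}, the probability refers to one prefix at a time, and the stream does not depend on the algorithm's coins.

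The algorithm keeps independent slots, each containing one row.
When new rows arrive, a slot retains its row with probability equal to the ratio of that row's new and old sampling probabilities.
Otherwise it takes a new row.
Afterwards the slots have exactly the law of a fresh offline sample, so there is no streaming error to analyze.

\section{Prior Work}

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Work & Space in rows & Concentration theorems assumed \\
\hline
\cite{KPPS17} & $O(d\epsilon^{-2}\log d)$ for $\delta=1/\mathrm{poly}(d)$ & matrix Freedman, matrix Chernoff \\
\cite{BFLRS20} & $O(d\epsilon^{-2}(\log^2 d+\log(1/\delta)))$ & row sampling~\cite{CP15}, two Chernoff bounds \\
This paper & $O(d\epsilon^{-2}\log(2d/\delta))$ & none \\
\hline
\end{tabular}
\end{center}

From~\cite{BFLRS20} we take the plan of storing the Gram matrix and maintaining an i.i.d.\ sample by leverage scores.
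Each of their samplers holds a random set of rows and is usable only when that set is a singleton.
Their Lemmas~4--8 find the conditional law of a singleton, the expected size of a sampler, the chance of a singleton, the number of singletons, and the total storage.
Lemma~\ref{lem:refresh} below replaces all five.
We also need neither their analysis of the Thin SVD nor the results they import on sampling, sensitivities and affine subspaces.

Thinning a sample by the ratio of new to old scores appears in the streaming sparsifier of Kelner and Levin~\cite{KL13}.
Their scores are computed from the sample itself, and Kyng, Pachocki, Peng and Sachdeva~\cite{KPPS17} control the dependencies in such schemes with a matrix martingale.
That approach avoids storing the Gram matrix, which matters for graphs but saves only $O(d)$ rows here.
The algorithm closest to ours is that of Cohen, Musco and Musco~\cite[Section~6]{CMM17} for low-rank approximation.
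It also thins by ratios and refills from a buffer, but it uses approximate ridge scores and allows empty slots.
Decreasing sensitivities are used for streaming clustering in~\cite{BFLSZ16}.
Recent work addresses the additional demands of adaptive streams~\cite{GKPZZ26} and bounded word size~\cite{WWXZ26}, with correspondingly heavier tools.

Our ingredients are classical.
The retention rule is due to Keyfitz~\cite{Keyfitz51}, and Chao~\cite{Chao82} developed reservoir sampling with unequal probabilities.
Theorem~\ref{thm:coreset} is the known guarantee for leverage score sampling~\cite{SS11,CP15}, which we derive by the method of Ahlswede and Winter~\cite{AW02}.
Spreading a computation over later updates is the usual device of global rebuilding~\cite{Overmars83}.
The simplification comes from applying Keyfitz's rule to the \emph{exact, normalized} scores, for which no slot ever fails.

\section{Our Techniques}

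Ordinary weighted reservoir sampling shrinks all the old probabilities by a common factor.
Leverage scores do not behave in this way, which is what motivates singleton sampling in~\cite{BFLRS20}.
But a common factor is unnecessary.
It is enough that no old probability increases.

For example, two distinct points $a,b$ have sampling probabilities $(\frac12,\frac12)$.
If the third point $c$ is a copy of $b$, the probabilities become $(\frac12,\frac14,\frac14)$.
A slot holding $a$ keeps it, and a slot holding $b$ keeps it with probability $\frac12$.
The slot is vacated with total probability $\frac14$, which is just what $c$ requires.
This is forced, since both distributions sum to one.

Section~\ref{sec:coreset} defines the distribution and proves that a sample from it is a coreset.
Section~\ref{sec:sensitivity} shows that the probabilities never increase and are easy to compute.
Section~\ref{sec:streaming} maintains the sample on a stream.

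\section{Preliminaries}

\textbf{Matrix Notation:}
Let $A_n$ be the matrix with rows $a_1,\ldots,a_n$.
We append a coordinate $1$ to every row and write
$$z_i=(a_i,1)\in\R^{d+1},\qquad \Psi_n=\sum_{i=1}^n z_iz_i^\top,\qquad r_n=\operatorname{rank}\Psi_n\le d+1 .$$
The range of $\Psi_n$ is the span of $z_1,\ldots,z_n$.
The pseudoinverse $\Psi_n^+$ inverts $\Psi_n$ on this span and vanishes on its orthogonal complement.
We write $M\preceq N$ when $N-M$ is positive semidefinite.

\begin{definition}[Coreset for SVD]
Let $\mu(a,S)$ be the squared Euclidean distance from a point $a$ to a set $S$, and let $\mu(A_n,S)=\sum_{i\le n}\mu(a_i,S)$.
A weighted subset $Q$ of $A_n$ is a list of pairs $(a_i,w)$ with $i\le n$ and $w>0$, where rows may repeat.
Its cost is $\mu(Q,S)=\sum_{(a_i,w)\in Q}w\,\mu(a_i,S)$.
We call $Q$ an $\epsilon$-coreset for $A_n$ if every affine hyperplane $S\subset\R^d$ satisfies
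$$|\mu(Q,S)-\mu(A_n,S)|\le\epsilon\,\mu(A_n,S).$$
\end{definition}

For hyperplanes through the origin, $Q$ has the same cost as the matrix with rows $\sqrt{w}\,a_i$.
For affine hyperplanes the weights must be kept separately, as they are in the output of the algorithm of~\cite{BFLRS20}.

If $S=\{y:u^\top y+b=0\}$ with $\|u\|=1$, then $\mu(a_i,S)=(x^\top z_i)^2$ for $x=(u,b)$.
Hence $Q$ is an $\epsilon$-coreset for $A_n$ whenever
\begin{equation}\label{eq:spectral}
(1-\epsilon)\Psi_n\;\preceq\sum_{(a_i,w)\in Q}w\,z_iz_i^\top\;\preceq\;(1+\epsilon)\Psi_n .
\end{equation}

\noindent\textbf{Model:}
As in~\cite{BFLRS20}, we compute with real numbers and draw uniform random numbers at unit cost.
The coreset and its weights are held explicitly in memory and returned by reference.
We use one textbook routine, the alias method~\cite{Walker77,Vose91}: given $k$ positive numbers, after $O(k)$ operations of preprocessing it draws independent indices with probabilities proportional to these numbers, in $O(1)$ operations per draw.
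Both bounds are worst-case.
(Binary search would do the same at a cost of $O(\log k)$ per draw.)

\section{Coreset Construction}\label{sec:coreset}

\begin{definition}[Sensitivity]
For $i\le n$, the sensitivity (or leverage score) of row $i$ and its sampling probability are
$$s_n(i)=z_i^\top\Psi_n^+z_i,\qquad p_n(i)=s_n(i)/r_n .$$
\end{definition}

Each $s_n(i)$ is positive, since $z_i$ is a nonzero vector in the range of $\Psi_n$.
Also $\sum_{i\le n}s_n(i)=\tr(\Psi_n^+\Psi_n)=r_n$, so $p_n$ is a probability distribution.
Throughout, let
$$m=\left\lceil\frac{4(d+1)}{\epsilon^2}\,\ln\frac{2(d+1)}{\delta}\right\rceil .$$
A \emph{sample for $A_n$} consists of $m$ independent slots, each of which holds row $i$ with probability $p_n(i)$ and gives it weight $1/(m\,p_n(i))$.
A sample for $A_0$ consists of $m$ empty slots.

\begin{theorem}\label{thm:coreset}
A sample for $A_n$ is an $\epsilon$-coreset for $A_n$ with probability at least $1-\delta$.
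\end{theorem}

This is the step that~\cite{BFLRS20} quotes from~\cite{CP15}, and a reader who grants it may skip to Section~\ref{sec:sensitivity}.
To prove it we need only the rank-one case of the Golden--Thompson inequality~\cite{Golden65,Thompson65}, which follows from a standard second-derivative estimate.

\begin{lemma}\label{lem:rankone}
For a symmetric matrix $H$, a unit vector $v$ and any $\theta\in\R$,
$$\tr e^{H+\theta vv^\top}\le\tr e^H+(e^\theta-1)\,v^\top e^Hv .$$
\end{lemma}
\begin{proof}
Let $M=H+\theta vv^\top$ and $f(\theta)=\tr e^M$.
The usual formula for the derivative of a matrix exponential reads $\frac{d}{d\theta}e^M=\int_0^1e^{uM}vv^\top e^{(1-u)M}\,du$.
Applying it twice gives
$$f'(\theta)=v^\top e^Mv,\qquad f''(\theta)=\int_0^1(v^\top e^{uM}v)\,(v^\top e^{(1-u)M}v)\,du .$$
In an orthonormal eigenbasis of $M$ the squared coordinates of $v$ sum to one.
So the concavity of $y\mapsto y^u$ gives $v^\top e^{uM}v\le(v^\top e^Mv)^u$ for $u\in[0,1]$.
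Thus $f''\le f'$, and $e^{-\theta}f'(\theta)$ is non-increasing.
It follows that $f'(\theta)-e^\theta f'(0)$ is nonnegative for $\theta\le0$ and nonpositive for $\theta\ge0$.
Therefore $f(\theta)-e^\theta f'(0)$ is largest at $\theta=0$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
The case $n=0$ is trivial.
Otherwise put $r=r_n$ and $\kappa=m/r$, and work in the $r$-dimensional span of $z_1,\ldots,z_n$, on which $\Psi_n$ is invertible.
The vectors $v_i=\Psi_n^{-1/2}z_i/\sqrt{s_n(i)}$ have unit length and satisfy $\sum_ip_n(i)\,v_iv_i^\top=I/r$.
Let $T_j$ be the sum of $v_iv_i^\top$ over the rows in the first $j$ slots.
The middle term of~\eqref{eq:spectral} equals $\Psi_n^{1/2}(T_m/\kappa)\Psi_n^{1/2}$.
So it suffices that all eigenvalues of $T_m$ lie within $\epsilon\kappa$ of $\kappa$.

Apply Lemma~\ref{lem:rankone} with $H=\theta T_{j-1}$ and average over slot $j$, which is independent of $T_{j-1}$.
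For $|\theta|\le1$ we have $e^\theta-1\le\theta+\theta^2$, and so
$$\E\tr e^{\theta T_j}\le\Bigl(1+\frac{e^\theta-1}{r}\Bigr)\E\tr e^{\theta T_{j-1}}\le e^{(\theta+\theta^2)/r}\,\E\tr e^{\theta T_{j-1}} .$$
Starting from $T_0=0$, this gives $\E\tr e^{\theta(T_m-\kappa I)}\le re^{\kappa\theta^2}$.
If an eigenvalue of $T_m$ is farther than $\epsilon\kappa$ from $\kappa$, then this trace exceeds $e^{\kappa\epsilon^2/2}$ for one of the two values $\theta=\pm\epsilon/2$.
By Markov's inequality, that has probability at most $2re^{-\kappa\epsilon^2/4}\le\delta$.
\end{proof}

\section{Computing Sensitivity}\label{sec:sensitivity}

The streaming algorithm rests on the well-known monotonicity of leverage scores, which survives normalization.

\begin{lemma}\label{lem:monotone}
If $i\le t\le n$, then $p_n(i)\le p_t(i)$.
\end{lemma}
\begin{proof}
Let $y=\Psi_n^+z_i$, so that $\Psi_ny=z_i$.
Then $2x^\top z_i-x^\top\Psi_nx=s_n(i)-(x-y)^\top\Psi_n(x-y)$ for every $x$, and hence
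$$s_n(i)=\max_x\,\bigl(2x^\top z_i-x^\top\Psi_nx\bigr).$$
The same formula holds at time $t$.
Since $\Psi_t\preceq\Psi_n$, we get $s_n(i)\le s_t(i)$ and $r_n\ge r_t$.
\end{proof}

No SVD is needed to evaluate $p_n$.
Gaussian elimination on $\Psi_n$ yields $r_n$ and a matrix $F$ whose columns are a basis of its range.
Then $\Psi_n^+=F(F^\top\Psi_nF)^{-1}F^\top$, because the right side is the same for every such basis and equals $\Psi_n^+$ for an orthonormal eigenbasis.
This takes $O(d^3)$ scalar operations, after which each $p_n(i)$ can be computed from $a_i$ with $O(d^2)$ more.

\section{Streaming Algorithm}\label{sec:streaming}

Algorithm~\ref{alg:refresh} turns a sample for $A_t$ into a sample for $A_n$.
Row indices appear only for the analysis and need not be stored.

\begin{algorithm}[H]
\caption{\textsc{Refresh}. Input: $\Psi_t$, a sample $C$ for $A_t$, and rows $P=(a_{t+1},\ldots,a_n)$ with $n>t$}
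\label{alg:refresh}
\begin{algorithmic}[1]
\State $\Psi_n\gets\Psi_t+\sum_{t<i\le n}z_iz_i^\top$
\State compute $p_n(i)$ for every row $a_i$ in $C$ or $P$
\State $C'\gets$ a copy of $C$
\For{each slot of $C'$, independently}
  \State if it holds $a_i$, keep $a_i$ with probability $p_n(i)/p_t(i)$ \label{line:keep}
  \Comment{the old weight gives $p_t(i)$}
  \State if no row was kept, take $a_i$ from $P$ with probability proportional to $p_n(i)$ \label{line:draw}
  \State give the row $a_i$ now in the slot the weight $1/(m\,p_n(i))$
\EndFor
\State \Return $(\Psi_n,C')$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refresh}
The output $C'$ of Algorithm~\ref{alg:refresh} is a sample for $A_n$.
\end{lemma}
\begin{proof}
The ratio on Line~\ref{line:keep} is at most $1$ by Lemma~\ref{lem:monotone}.
A slot ends with an old row $i\le t$ with probability
$$p_t(i)\cdot\frac{p_n(i)}{p_t(i)}=p_n(i).$$
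It therefore draws from $P$ with probability $q=1-\sum_{i\le t}p_n(i)=\sum_{t<i\le n}p_n(i)$.
So it ends with a new row $i>t$ with probability $q\cdot p_n(i)/q=p_n(i)$.
The slots remain independent, because each uses its own coins and $p_t,p_n$ depend only on the stream.
\end{proof}

Calling \textsc{Refresh} after every row already gives the correctness and space claims of Theorem~\ref{thm:main}.
Like the algorithm of~\cite{BFLRS20}, that version visits every sampler on every update.
To make the update time independent of $\epsilon$ and $\delta$, we call \textsc{Refresh} once per $m$ rows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut the stream into blocks $P_1,P_2,\ldots$ of $m$ rows each.
Let $C_0$ be the sample for $A_0$, and for $k\ge1$ let
$$(\Psi_{km},C_k)=\textsc{Refresh}(\Psi_{(k-1)m},C_{k-1},P_k).$$
By Lemma~\ref{lem:refresh} and induction, $C_k$ is a sample for $A_{km}$.

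\emph{Time.}
One call adds $m$ outer products, computes one pseudoinverse and at most $2m$ probabilities, and fills $m$ slots, using the alias method on Line~\ref{line:draw}.
Since $m\ge d$, it always takes at most $cmd^2$ scalar operations, for an absolute constant $c$.
We run the $k$th call while $P_{k+1}$ is arriving, doing $cd^2$ of its operations per row, so it is finished when $P_{k+1}$ is complete.
Each update thus costs $O(d^2)$ scalar operations, or $O(d)$ row operations.

\emph{Correctness.}
While $P_1$ arrives, the output is the whole input with unit weights.
While $P_{k+1}$ arrives, for $k\ge1$, the output is $C_{k-1}$ together with $P_k$ and the received part of $P_{k+1}$, whose rows get weight $1$.
Fix a time $n$ in this period and let $t=(k-1)m$.
By Theorem~\ref{thm:coreset}, with probability at least $1-\delta$ the sample $C_{k-1}$ is an $\epsilon$-coreset for $A_t$.
The rows after $a_t$ are represented exactly.
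So on this event the error for every affine hyperplane $S$ is at most $\epsilon\,\mu(A_t,S)\le\epsilon\,\mu(A_n,S)$.

\emph{Space.}
At any moment we hold two samples, two blocks, $O(m)$ further numbers, and $O(1)$ matrices of order at most $d+1$.
In total this is $O(m)=O(d\epsilon^{-2}\log(2d/\delta))$ rows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW02}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Trans. Inform. Theory}, 48(3):569--579, 2002.

\bibitem{BFLRS20}
V.~Braverman, D.~Feldman, H.~Lang, D.~Rus, and A.~Statman.
Sparse coresets for SVD on infinite streams.
arXiv:2002.06296, 2020.

\bibitem{BFLSZ16}
V.~Braverman, D.~Feldman, H.~Lang, A.~Statman, and S.~Zhou.
New frameworks for offline and streaming coreset constructions.
arXiv:1612.00889.

\bibitem{Chao82}
M.~T. Chao.
A general purpose unequal probability sampling plan.
\emph{Biometrika}, 69(3):653--656, 1982.

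\bibitem{CMM17}
M.~B. Cohen, C.~Musco, and C.~Musco.
Input sparsity time low-rank approximation via ridge leverage score sampling.
In \emph{SODA}, 2017. arXiv:1511.07263.

\bibitem{CP15}
M.~B. Cohen and R.~Peng.
$\ell_p$ row sampling by Lewis weights.
In \emph{STOC}, pages 183--192, 2015.

\bibitem{Golden65}
S.~Golden.
Lower bounds for the Helmholtz function.
\emph{Phys. Rev.}, 137:B1127--B1128, 1965.

\bibitem{GKPZZ26}
G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein.
An online sparsification algorithm from the book.
arXiv:2607.23098, 2026.

\bibitem{KL13}
J.~A. Kelner and A.~Levin.
Spectral sparsification in the semi-streaming setting.
\emph{Theory Comput. Syst.}, 53(2):243--262, 2013.

\bibitem{Keyfitz51}
N.~Keyfitz.
Sampling with probabilities proportional to size: adjustment for changes in the probabilities.
\emph{J. Amer. Statist. Assoc.}, 46(253):105--109, 1951.

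\bibitem{KPPS17}
R.~Kyng, J.~Pachocki, R.~Peng, and S.~Sachdeva.
A framework for analyzing resparsification algorithms.
In \emph{SODA}, 2017. arXiv:1611.06940.

\bibitem{Overmars83}
M.~H. Overmars.
\emph{The Design of Dynamic Data Structures}.
LNCS 156, Springer, 1983.

\bibitem{SS11}
D.~A. Spielman and N.~Srivastava.
Graph sparsification by effective resistances.
\emph{SIAM J. Comput.}, 40(6):1913--1926, 2011.

\bibitem{Thompson65}
C.~J. Thompson.
Inequality with applications in statistical mechanics.
\emph{J. Math. Phys.}, 6:1812--1813, 1965.

\bibitem{Vose91}
M.~D. Vose.
A linear algorithm for generating random numbers with a given distribution.
\emph{IEEE Trans. Software Eng.}, 17(9):972--975, 1991.

\bibitem{Walker77}
A.~J. Walker.
An efficient method for generating discrete random variables with general distributions.
\emph{ACM Trans. Math. Software}, 3(3):253--256, 1977.

\bibitem{WWXZ26}
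L.~Wang, D.~P. Woodruff, S.~Xie, and S.~Zhou.
Space-optimal streaming algorithms via efficient encodings.
arXiv:2611.40650, 2026.

\end{thebibliography}

\end{document}
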